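# A Timescale Barrier for JEPA World Models with Exactly Gaussian Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-Embedding Predictive Architectures (JEPAs) often prevent collapse by making the representation of each frame standard Gaussian. In worlds made of Gaussian factors, the true factors are known to become unstable under this constraint when their timescales separate. We show that no choice of world removes this limitation. We study the population problem with an exact Gaussian constraint, unrestricted encoders, and an identity or diagonal predictor, assuming only that the two frames have the same law. At every global minimizer, the decorrelation rates of all coordinates with nonnegative lag correlation agree up to an absolute constant. For local minimizers we find the sharp constants, outside a set of exceptional coordinates whose size is bounded independently of the width and the world. Fix $\eta>0$ and let $\varepsilon$ be small. With the identity predictor, once $C_\eta\log(1/\varepsilon)$ coordinates have lag correlation at least $1-\varepsilon$, all but that many have correlation above $1-(4+\eta)\varepsilon$. With the diagonal predictor, a second cluster can survive near zero. If every feature of the world has nonnegative lag correlation and $C_\eta\varepsilon^{-4}$ coordinates have correlation at least $1-\varepsilon$, then all but $O_\eta(\varepsilon^{-4})$ coefficients avoid the band $[(e+\eta)\varepsilon,\,1-(4+\eta)\varepsilon]$. Local minimizers of every width show that neither $4$ nor $e$ can be lowered.

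## 1 Introduction

A JEPA maps two related observations to representations $Y,Y'\in\mathbb R^d$ and predicts one from the other (LeCun, 2022). LeJEPA uses the identity as its predictor and avoids collapse with SIGReg, a penalty that vanishes when $Y$ is standard Gaussian (Balestriero & LeCun, 2025). AP-JEPA instead fits a diagonal predictor, which separates factors by how fast they change (Anonymous, 2026). Under the Gaussian constraint, both losses are functions of the lag correlations $r_j=\mathbb E[Y_jY_j']$:

$$L_{\rm id}=\sum_{j=1}^d2(1-r_j),\qquad L_{\rm AP}=\sum_{j=1}^d(1-r_j^2).\tag{1}$$

The analysis of AP-JEPA exposes a tension. The predictor needs the timescales to differ, but SIGReg tolerates only a limited difference. For two Ornstein–Uhlenbeck factors observed at fine stride, the encoder that outputs the factors becomes unstable when one decorrelates more than four times as fast as the other.

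That result concerns one encoder in one family of worlds, and it is computed in the Hermite eigenbasis of those worlds. It leaves room for a much better outcome elsewhere. The factors could be non-Gaussian or coupled, they could move by rare jumps, or the encoder could find other Gaussian coordinates with well separated timescales. We therefore ask: *over all worlds, which lists $r_1,\dots,r_d$ can a minimizer have?*

The answer is restrictive, because a Gaussian representation supplies its own competitors. Composing it with any map that preserves the Gaussian law gives another feasible encoder, whatever the world. For example, put $D_i=Y_i-Y_i'$ and $N_i=(Y_i^2+Y_i'^2)/2$. Moving three coordinates along Euler's equations for a rigid body shows that every local minimizer of $L_{\rm id}$ satisfies

$$\mathbb E\big[D_j^2(N_p+N_q)\big]\le2\,\mathbb E\big[D_p^2(N_q+N_j)+D_q^2(N_p+N_j)\big]\tag{2}$$

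for all distinct $p,q,j$. If each $N_i$ could be replaced by its mean, this would read $1-r_j\le2(1-r_p)+2(1-r_q)$, which is the factor four. A general world can correlate $D$ with $N$, but Gaussian concentration justifies the replacement after averaging over logarithmically many coordinates. We call the resulting restriction the *timescale barrier*.

Our contributions, all for the exactly constrained population problem, are:

- At global minimizers, in every world and at every width, the rates $1-r_j$ of coordinates with $r_j\ge0$ agree up to an absolute constant (Theorem 1).
- At local minimizers with enough slow coordinates, we bound the number of lag correlations inside an explicit forbidden band, independently of the width and the world (Theorems 2 and 3).
- We construct local minimizers with arbitrarily many coordinates just outside the band. At fine stride its upper edge is therefore optimal, and so is its lower edge among worlds with nonnegative lag correlations (Theorem 4).

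## 2 Related Work

**Recovery in specified worlds.** Klindt et al. (2026) prove that the Gaussian constraint recovers Gaussian factors with a common correlation, up to rotation. Nicollier et al. (2026) give geometric and spectral conditions for linear recovery in other worlds. The closest work is Anonymous (2026). Its Theorem 4 gives the second variation at the true factors in Ornstein–Uhlenbeck worlds, and its Propositions 4 and 5 evaluate it for two factors. The constant $4$ appears there, and $e$ can be extracted from the same thresholds. Our test fields are the multilinear members of its Hermite blocks. What is new here is that these constants govern every sufficiently wide local minimizer, with no eigenbasis or model of the dynamics, and that global minimizers obey a bound at every width.

**Preference for slow features.** Harmonics of slow signals are a classical difficulty for slow feature analysis (Wiskott, 2003). JEPAs can encode a static background and ignore what moves (Sobal et al., 2022; Zhang et al., 2026), and Liu et al. (2026) find that training with SIGReg shifts variance toward persistent components. Chen (2026) constructs worlds in which every optimum drops the faster of two factors. Xu (2026) constructs worlds in which a finite Gaussian penalty makes every optimum retain nuisance. These results concern worlds with particular structure. We know of no earlier bound on the ratio of learned timescales that is uniform over worlds.

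**Stability and transport.** Averaging a second variation over a family of vector fields is the method of Lawson & Simons (1973), which Leung (1982) applied to harmonic maps from arbitrary compact manifolds into spheres. Hwang et al. (2021) use second variations to study vector-valued noise stability. Measure-preserving changes of coordinates are a standard tool in nonlinear ICA (Hyvärinen & Pajunen, 1999). Our spiral is a conditional quantile transform (Rosenblatt, 1952), and its main estimate is a one-dimensional instance of the contraction theorem of Caffarelli (2000). We prove that instance directly.

## 3 Preliminaries

**Dynamics.** A *world* is a pair of random observations $(X,X')$ with the same marginal law. It is *positive* if $\mathbb E[\phi(X)\phi(X')]\ge0$ for every square-integrable $\phi$. Conditionally i.i.d. views form a positive world, as does any stationary reversible continuous-time Markov process at any stride. The *Ornstein–Uhlenbeck (OU) world* with spectrum $\rho\in(0,1)^d$ consists of independent standard Gaussian pairs $(X_i,X_i')$ with correlations $\rho_i$. It is positive.

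**Anti-collapse constraint.** Let $\gamma_d=\mathcal N(0,I_d)$, and let $\mathcal G_d$ be the set of all measurable encoders $f$ with $f(X)\sim\gamma_d$. This is the exact zero set of population SIGReg. For $f\in\mathcal G_d$ write $Y=f(X)$ and $Y'=f(X')$. The *rate* of coordinate $j$ is

$$\varepsilon_j=1-r_j=\tfrac12\mathbb E(Y_j-Y_j')^2,$$

and its timescale is $1/\varepsilon_j$. The loss $L_{\rm id}$ in (1) equals $\mathbb E\|Y'-Y\|^2$. The loss $L_{\rm AP}$ equals the minimum of $\mathbb E\|Y'-PY\|^2$ over diagonal $P$, attained at $P=\mathrm{diag}(r_j)$.

Minimizers are always taken over $\mathcal G_d$, and *local* refers to the $L^2$ distance between encoders. The letter $C$ denotes an absolute constant that may change between occurrences, and $e$ is Euler's number.

## 4 The Timescale Barrier

### 4.1 Global minimizers

**Theorem 1 (All timescales are comparable).** *In any world, let $L$ be $L_{\rm id}$ or $L_{\rm AP}$, and let $f\in\mathcal G_d$ satisfy $L(f)\le\inf_{\mathcal G_d}L+g$. Then*

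$$\varepsilon_j\le20400\,\varepsilon_i+3g$$

*for all coordinates $i,j$, provided that $r_j\ge0$ when $L=L_{\rm AP}$.*

The sign condition is automatic in positive worlds, and we have not optimized the constant. The proof rolls the plane of two coordinates into a logarithmic spiral. The slow coordinate gives the position along the spiral, while the fast one only moves across the gap between two turns. The map preserves the Gaussian law exactly and contracts the fast direction everywhere, including in the tails. It is also injective, so the competing encoder discards no information.

### 4.2 Local minimizers

After a few coordinates are set aside at each end of the spectrum, the constant drops to four, and local optimality suffices.

**Theorem 2 (Identity predictor).** *Let $0<\eta\le1$, $0<\varepsilon\le\frac12$, and let $k\ge C\eta^{-2}\log(1/\varepsilon)$ be an integer. Consider a local minimizer of $L_{\rm id}$, in any world and at any width. If at least $k$ coordinates have $r_i\ge1-\varepsilon$, then fewer than $k$ have $r_j\le1-(4+\eta)\varepsilon$.*

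The diagonal predictor behaves differently. The derivative of $1-r^2$ vanishes at zero, so a coordinate that is almost unpredictable gains little from a small improvement. Such coordinates can persist, but intermediate ones cannot do so in large numbers.

**Theorem 3 (Diagonal predictor: the forbidden band).** *For each $0<\eta\le1$ there is $C_\eta$ such that the following holds for all $\varepsilon>0$ that are small enough in terms of $\eta$. Consider a local minimizer of $L_{\rm AP}$, in any world and at any width, with at least $k$ coordinates satisfying $r_i\ge1-\varepsilon$.*

*(a) If $k\ge C_\eta\log(1/\varepsilon)$, fewer than $2k$ coordinates have $r_j\in[\eta,\ 1-(4+\eta)\varepsilon]$.*

*(b) If $k\ge C_\eta\varepsilon^{-4}$, fewer than $3k$ coordinates have $r_j\in[(\sigma e+\eta)\varepsilon,\ 1-(4+\eta)\varepsilon]$. Here $\sigma=1$ in positive worlds and $\sigma=2$ otherwise.*

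Both proofs turn a fast coordinate toward a product of $m$ slow ones, and adjust the slow ones so that the law stays Gaussian. The upper edge comes from $m=2$ and the lower edge from $m\approx1/\varepsilon$. Only the sign of the second derivative along these explicit curves is used.

### 4.3 Both edges are sharp

**Theorem 4 (Spectra outside the band occur).** *Let $0<\eta\le1$ and let $\varepsilon>0$ be small enough in terms of $\eta$. For any $d$, take pairwise distinct numbers*

$$\rho_1,\dots,\rho_d\in\big(0,\,(e-\eta)\varepsilon\big]\ \cup\ \big[1-(4-\eta)\varepsilon,\ 1-\varepsilon\big].$$

*In the OU world with spectrum $\rho$, the encoder $f(x)=x$ has $r_j=\rho_j$ and is a local minimizer of $L_{\rm AP}$. If every $\rho_j$ lies in the upper interval, it is also a local minimizer of $L_{\rm id}$.*

Apply Theorem 4 with a parameter slightly below $\varepsilon$. We may then place arbitrarily many correlations above $1-\varepsilon$, and arbitrarily many near either edge of the band. Hence no allowance for exceptions, however large as a function of $\varepsilon$ and $\eta$, would let us lower $4$ in Theorems 2 and 3, or lower $e$ in Theorem 3(b).

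For small $\varepsilon$, a spectrum that meets both intervals violates the conclusion of Theorem 1 with $g=0$. These local minimizers are therefore not global, and Theorem 1 cannot extend to all local minimizers of $L_{\rm AP}$.

### 4.4 Which objectives have the barrier

**Dense predictors.** Suppose $(X,X')$ is exchangeable, so that $K=\mathbb E[YY'^\top]$ is symmetric. The best dense linear predictor has loss $d-\|K\|_F^2$. This loss is rotation invariant, is at most $L_{\rm AP}$, and equals $L_{\rm AP}$ when $K$ is diagonal (Anonymous, 2026, Theorem 1). A local or global minimizer for the dense predictor, rotated to diagonalize $K$, is thus a minimizer of the same kind for $L_{\rm AP}$. Theorems 1 and 3 then apply to the eigenvalues of $K$.

**Other constraints.** Any penalty that depends only on the law of a single frame is constant on $\mathcal G_d$. Adding one cannot help an exactly Gaussian encoder cross the barrier.

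Whitening alone has no barrier. Given $1=\rho_0>\rho_1>\dots>\rho_d>\rho_{d+1}=0$, take $d+1$ equiprobable states and nested partitions with $1,\dots,d+1$ cells. Let $\Pi_0,\dots,\Pi_d$ be the corresponding conditional expectations. The transition operator $\sum_j(\rho_j-\rho_{j+1})\Pi_j$ has eigenvalues $\rho_0,\dots,\rho_d$. Every centered, whitened encoder of width $d$ is a rotation of its nonconstant eigenfunctions, so these minimize both losses.

The stronger constraint that $(Y,Y')$ be jointly Gaussian also admits every such spectrum, among information-preserving encoders (Anonymous, 2026, Theorem 2). Of the three nested constraints compared in that paper, it is the middle one that has the barrier.

**Fitted coefficients.** Anonymous (2026) suggests using the fitted $r_j$ to decide whether a trained model is in the stable regime. In the setting of Theorem 3(a), the coefficients away from zero pass the factor-four test, up to the stated slack and exceptions, in every world. Passing that test therefore does not by itself indicate that the factors were recovered.

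## 5 Conclusion

With an identity or diagonal predictor, an exact Gaussian constraint limits the range of timescales in an optimal representation, whatever the dynamics. For wide local minimizers at fine stride, the OU world already attains the largest possible range, up to exceptional coordinates.

We have not determined the best constant for global minimizers, whether the exceptional coordinates are necessary, or the sharp lower edge in worlds that are not positive. Our results do not cover nonlinear or action-conditioned predictors, restricted encoder classes, or minimizers at finite SIGReg weight whose law is not exactly Gaussian.

## A Theoretical Results and Proofs

### A.1 The Gaussian spiral (Theorem 1)

**Lemma 1.** *There is a smooth injective map $\Gamma:\mathbb R^2\to\mathbb R^2$ that preserves $\gamma_2$ and satisfies*

$$\|\Gamma(x,y)-\Gamma(x',y')\|^2\le3400\,(x-x')^2+\tfrac13(y-y')^2.$$

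*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$ and $\kappa^2=4/3$. Define $\alpha(x)>0$ and $\varrho(\alpha,y)\in(\alpha,\kappa\alpha)$ by

$$\int_0^1e^{-\kappa^{2u}\alpha(x)^2/2}\,du=\bar\Phi(x),\qquad e^{-\varrho^2/2}=\bar\Phi(y)\,e^{-\alpha^2/2}+\Phi(y)\,e^{-\kappa^2\alpha^2/2}.\tag{3}$$

Both functions are smooth. Let $\Gamma(x,y)$ be the point with radius $\varrho(\alpha(x),y)$ and angle $2\pi\log_\kappa\alpha(x)$. The radius confines $\log_\kappa\alpha$ to an open interval of length one, and the angle gives its fractional part. Together they determine $x$ and then $y$, so $\Gamma$ is injective.

*The law.* Let $R$ have density $re^{-r^2/2}$ on $(0,\infty)$, let $U$ be independent and uniform on $[0,1]$, and put $R_0=R\kappa^{-U}$. The angle $2\pi\log_\kappa R_0$ is uniform modulo $2\pi$ and independent of $R$. The point with this angle and radius $R$ therefore has law $\gamma_2$.

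The pair $(R_0,R)$ has density $re^{-r^2/2}/(\alpha\log\kappa)$ on $\{\alpha<r<\kappa\alpha\}$. The first equation in (3) is the quantile transform to the law of $R_0$. The second is the quantile transform to the law of $R$ given $R_0=\alpha$. Hence $\Gamma$ preserves $\gamma_2$.

*A hazard bound.* Put $H=-\log\bar\Phi$. For standard normal $Z$ we have $H''(y)=1-\mathrm{Var}(Z\mid Z>y)\le1$. So $2H-H'^2$ is nondecreasing, and it tends to zero at $-\infty$. Thus $H'\le\sqrt{2H}$, or equivalently

$$\varphi\le J(\bar\Phi),\qquad J(u)=u\sqrt{2\log(1/u)}.$$

The function $J$ is concave on $(0,1]$, being the geometric mean of $2u$ and $u\log(1/u)$, and $J(1)=0$.

*Derivatives.* The first equation in (3) gives $H(x)\le\kappa^2\alpha^2/2$ and $H'(x)\ge\alpha\alpha'>0$. Hence $\alpha'\le\kappa$.

By the second equation, $\varrho^2$ is an increasing concave function of $\alpha^2$ that vanishes at zero. Hence $0\le\partial_\alpha\varrho\le\varrho/\alpha\le\kappa$.

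For the derivative in $y$, put $s=(\varrho^2-\alpha^2)/2$ and $\theta=1-e^{-(\kappa^2-1)\alpha^2/2}$. Then $e^{-s}=\theta\bar\Phi(y)+(1-\theta)$, so concavity of $J$ gives

$$\partial_ys=e^s\theta\varphi(y)\le e^s\theta J(\bar\Phi(y))\le e^sJ(e^{-s})=\sqrt{2s}.$$

Therefore $0\le\partial_y\varrho\le\sqrt{1-\alpha^2/\varrho^2}\le\frac12$.

In polar coordinates these bounds give

$$\|D\Gamma\,v\|^2\le\big(\tfrac43|v_1|+\tfrac12|v_2|\big)^2+\Big(\frac{2\pi\kappa^2}{\log\kappa}\Big)^2v_1^2\le\big(\tfrac{64}9+58.245^2\big)v_1^2+\tfrac13v_2^2.$$

The coefficient of $v_1^2$ is below $3400$. Integrating along a segment completes the proof. □

*Proof of Theorem 1.* We may assume $i\ne j$. Replace $(f_i,f_j)$ by $\Gamma(f_i,f_j)$. The encoder stays in $\mathcal G_d$, and the two new rates sum to at most $3400\varepsilon_i+\varepsilon_j/3$.

In either loss, a coordinate contributes between zero and twice its rate. Before the replacement, coordinate $j$ contributed at least $\varepsilon_j$; for $L_{\rm AP}$ this uses $r_j\ge0$. The loss cannot fall by more than $g$, so

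$$-g\le6800\,\varepsilon_i+\tfrac23\varepsilon_j-\varepsilon_j.$$

Rearranging gives the claim. □

### A.2 Gaussian-preserving flows

Fix $m\ge2$ and distinct indices $i_1,\dots,i_m,j$. Let $P=\prod_ly_{i_l}$. Write $P_l$ for the same product without factor $l$, and $P_{ll'}$ for the product without factors $l$ and $l'$. Define a vector field by

$$b_j=P,\qquad b_{i_l}=-\frac1m\,y_jP_l,\tag{4}$$

with all other components zero. Its acceleration $a=(b\cdot\nabla)b$ is

$$a_j=-\frac{y_j}m\sum_lP_l^2,\qquad a_{i_l}=-\frac{y_{i_l}}m\Big(P_l^2-\frac{y_j^2}m\sum_{l'\ne l}P_{ll'}^2\Big).\tag{5}$$

We have $\operatorname{div}b=0$ and $y\cdot b=0$. So the flow $\Psi_s$ of $b$ exists for all time, preserves volume and norm, and hence preserves $\gamma_d$. Each derivative of $\Psi_s(y)$ in $s$ is bounded by a polynomial in $\|y\|$, uniformly in $s$. For $f\in\mathcal G_d$, the curve $\Psi_s\circ f$ therefore lies in $\mathcal G_d$ and is smooth in $L^2$.

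Let dots denote derivatives at $s=0$, and write $\Delta\phi=\phi(Y)-\phi(Y')$. Differentiating $r_i=\mathbb E[Y_iY_i']=1-\frac12\mathbb E D_i^2$ along the curve gives

$$\ddot r_i=\mathbb E\big[2b_i(Y)b_i(Y')+a_i(Y)Y_i'+a_i(Y')Y_i\big]=-\mathbb E\,G_i,\qquad G_i:=(\Delta b_i)^2+D_i\,\Delta a_i.\tag{6}$$

Since $\ddot L_{\rm id}=-2\sum\ddot r_i$ and $\ddot L_{\rm AP}=-2\sum(\dot r_i^2+r_i\ddot r_i)$, every local minimizer satisfies

$$\sum_iw_i\ddot r_i\le0,\qquad w_i=1\ \text{ for }L_{\rm id},\qquad w_i=r_i\ \text{ for }L_{\rm AP}.\tag{7}$$

Below, $S$ and $F$ are disjoint sets of $k$ coordinates each. We write $\operatorname{avg}$ for the uniform average over distinct $i_1,\dots,i_m\in S$ and $j\in F$.

### A.3 The factor four (Theorem 2)

Take $m=2$ and write $p,q$ for $i_1,i_2$.

**Lemma 2.** *Let $\eta,\varepsilon,k$ be as in Theorem 2, and let $f\in\mathcal G_d$. Suppose that $\varepsilon_i\le\varepsilon$ on $S$ and $\varepsilon_j\ge(4+\eta)\varepsilon$ on $F$. If $\varepsilon_F$ is the mean rate on $F$, then*

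$$\operatorname{avg}\,(\ddot r_p+\ddot r_q+\ddot r_j)\ge\frac\eta{10}\,\varepsilon_F.$$

*Proof.* Put $M_i=(Y_i+Y_i')/2$ and $c_i=M_iD_i$, so that $N_i=M_i^2+D_i^2/4$. We use the identities

$$\Delta(y_py_q)=M_pD_q+M_qD_p,\qquad\Delta(y_py_q^2)=D_pN_q+2M_pc_q.$$

By (5), $a_j=-\frac12y_j(y_p^2+y_q^2)$ and $a_p=y_p(\frac14y_j^2-\frac12y_q^2)$. Hence

$$\begin{aligned}G_j&=M_p^2D_q^2+M_q^2D_p^2-\tfrac12D_j^2(N_p+N_q)+2c_pc_q-c_j(c_p+c_q),\\G_p&=\tfrac14(M_j^2D_q^2+M_q^2D_j^2)+\tfrac14D_p^2N_j-\tfrac12D_p^2N_q-c_pc_q+\tfrac12c_j(c_p+c_q),\end{aligned}\tag{8}$$

and $G_q$ is obtained by exchanging $p$ and $q$. The terms in $c$ cancel in the sum $G=G_p+G_q+G_j$, leaving

$$G=\tfrac12D_p^2(M_q^2+M_j^2)+\tfrac12D_q^2(M_p^2+M_j^2)-\tfrac14D_j^2(N_p+N_q)-\tfrac14D_p^2D_q^2.$$

We drop the last term and use $M_i^2\le N_i$. Together with (7), this already proves (2).

Let $n_S$ and $n_F$ be the means of $N_i$ over $S$ and $F$. Let $u$ and $v$ be the means of $D_i^2/2$ over $S$ and $F$, so that $\mathbb Eu\le\varepsilon$ and $\mathbb Ev=\varepsilon_F$. Averaging gives the pointwise bound

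$$\operatorname{avg}G\le\frac{2k}{k-1}\,u\,(n_S+n_F)-v\,n_S.\tag{9}$$

It remains to remove the factors $n_S$ and $n_F$. For $t>0$, we have $\Pr(|\chi_k^2-k|\ge2\sqrt{kt}+2t)\le2e^{-t}$ (Laurent & Massart, 2000, Lemma 1). Each $n\in\{n_S,n_F\}$ is the mean of two variables distributed as $\chi_k^2/k$. Integrating the tail and using the triangle inequality gives

$$\|n-1\|_\ell\le C\big(\sqrt{\ell/k}+\ell/k\big)\qquad(\ell\ge2).$$

Take $\ell=2\log(4/\varepsilon)$. Let $(W,\tau)$ be $(u,\varepsilon)$ or $(v,\varepsilon_F)$. Then $\|W\|_1\le\tau$, $\|W\|_2\le2\sqrt3<4$ and $\tau\ge\varepsilon$. By Hölder's inequality and interpolation,

$$\big|\mathbb E[W(n-1)]\big|\le\|W\|_1^{1-2/\ell}\|W\|_2^{2/\ell}\|n-1\|_\ell\le e\,\tau\,\|n-1\|_\ell.$$

If the constant in the lower bound on $k$ is large enough, the right side is at most $\eta\tau/100$, and also $1/k\le\eta/100$. Since $4\varepsilon\le(1-\eta/5)\varepsilon_F$, inequality (9) yields

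$$\operatorname{avg}\mathbb EG\le\Big[\frac k{k-1}\Big(1+\frac\eta{100}\Big)\Big(1-\frac\eta5\Big)-\Big(1-\frac\eta{100}\Big)\Big]\varepsilon_F\le-\frac\eta{10}\varepsilon_F.$$

By (6), this is the claim. □

*Proof of Theorem 2.* If the conclusion fails, there are sets $S$ and $F$ as in Lemma 2. The lemma contradicts the average of (7). □

### A.4 The forbidden band (Theorem 3)

**Lemma 3.** *Let $f$ be a local minimizer of $L_{\rm AP}$, let $0<\varepsilon<1$, let $m\ge2$ be even, and let $k\ge m^2$. Suppose that $r_i\ge1-\varepsilon$ on $S$ and $r_j\ge0$ on $F$. With $\sigma$ as in Theorem 3,*

$$\frac1k\sum_{j\in F}r_j\big((1-\varepsilon)^m-r_j\big)\le\frac\sigma m+\frac{Cm}{\sqrt k}.\tag{10}$$

*Proof.* We average the first expression for $\ddot r_i$ in (6).

*Products of slow coordinates.* Put $U=k^{-1}\sum_{i\in S}Y_iY_i'$. Since $m$ is even, Jensen's inequality gives $\mathbb EU^m\ge(1-\varepsilon)^m$. Expand $U^m$ over ordered $m$-tuples. The fraction of tuples with distinct entries is $\omega=\prod_{l=0}^{m-1}(1-l/k)\ge1-m^2/(2k)$.

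For every tuple, Cauchy–Schwarz gives $|\mathbb E\prod_lY_{i_l}Y_{i_l}'|\le\mathbb E\prod_lY_{i_l}^2$. The right side equals one when the entries are distinct. The total contribution of the other tuples to $\mathbb EU^m$ is therefore bounded in absolute value by

$$\mathbb E(\chi_k^2/k)^m-\omega=\prod_{l=0}^{m-1}(1+2l/k)-\omega\le Cm^2/k.$$

It follows that

$$\operatorname{avg}\mathbb E[P(Y)P(Y')]\ge(1-\varepsilon)^m-Cm^2/k.\tag{11}$$

*Concentration of the acceleration.* For a set $V$ of coordinates, let $A_s(V)$ be the mean of $\prod_{i\in I}y_i^2$ over all $s$-element subsets $I\subseteq V$. Under $\gamma_d$ it has mean one. With $I,I'$ independent uniform subsets of size $s$, its second moment is

$$\mathbb E\,3^{|I\cap I'|}=\sum_t2^t\,\mathbb E\binom{|I\cap I'|}t\le\sum_t\binom st\Big(\frac{2s}{|V|}\Big)^t\le e^{2s^2/|V|}.$$

Hence $\|A_s(V)-1\|_2\le Cm/\sqrt k$ whenever $s\le m$ and $|V|\ge k-1$. By independence, the same bound holds for a product of two such means on disjoint sets. We also use $\|Y_iY_i'\|_2\le\sqrt3$.

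*The fast coordinate.* Fix $j$ and average over $i_1,\dots,i_m$. By (5), the average of $a_j$ is $-y_jA_{m-1}(S)$. By (6), (11) and Cauchy–Schwarz, the average of $\frac12\ddot r_j$ is at least

$$(1-\varepsilon)^m-r_j-Cm/\sqrt k.$$

*The slow coordinates.* Fix $l$ and $i_l=i$, and average over all the other indices. By (5), the average of $a_i$ is

$$-\frac{y_i}m\Big[A_{m-1}(S\setminus\{i\})-\frac{m-1}m\,A_1(F)\,A_{m-2}(S\setminus\{i\})\Big].$$

The bracket is within $Cm/\sqrt k$ of $1/m$ in $L^2(\gamma_d)$. The acceleration thus contributes at least $-1/m^2-C/\sqrt k$ to the average of $\frac12\ddot r_i$. The remaining term $\mathbb E[b_i(Y)b_i(Y')]$ is nonnegative in a positive world, and is always at least $-\|b_i\|_2^2=-1/m^2$. So the average of $\frac12\ddot r_i$ is at least $-\sigma/m^2-C/\sqrt k$.

Multiply these bounds by the weights $r_j,r_i\in[0,1]$ and average over the index that was held fixed. Summing the fast term and the $m$ slow terms and applying (7) gives (10). □

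*Proof of Theorem 3.* Let $S$ consist of $k$ coordinates with $r_i\ge1-\varepsilon$. Put $\delta=c\eta^2$, where $c\le1/10$ is a small absolute constant, and take $\varepsilon<\delta$. We show that each of three intervals contains fewer than $k$ coefficients. In each case, suppose instead that $F$ consists of $k$ coordinates with coefficients in the interval. Then $F$ is disjoint from $S$.

*The interval $[1-\delta,\ 1-(4+\eta)\varepsilon]$.* Use $m=2$. Every term in (8) is one of $D_p,D_q,D_j$ times a cubic polynomial in variables with standard normal marginals. Since $\varepsilon_p,\varepsilon_q\le\varepsilon_j\le\delta$, Cauchy–Schwarz gives $|\ddot r_i|\le C\sqrt\delta$ for $i\in\{p,q,j\}$. Writing $r_i=1-\varepsilon_i$ and applying Lemma 2,

$$\operatorname{avg}\sum_ir_i\ddot r_i\ge\Big(\frac\eta{10}-C\sqrt\delta\Big)\varepsilon_F.$$

This is positive when $c$ is small enough, contradicting (7).

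*The interval $[\delta,\ 1-\delta]$.* Fix an even $m\ge16/\delta$ depending only on $\eta$. The left side of (10) is at least $\delta(1-\delta)-m\varepsilon$, which exceeds $\delta/2$ for small $\varepsilon$. The right side is at most $\delta/8+Cm/\sqrt k$, which is below $\delta/2$ once $k\ge C_\eta$. This contradicts Lemma 3. Since $\delta\le\eta$, the first two intervals prove (a).

*The interval $[(\sigma e+\eta)\varepsilon,\ \delta]$.* Let $m$ be the even integer in $[1/\varepsilon,\ 1/\varepsilon+2)$, so that $(1-\varepsilon)^m=e^{-1}+O(\varepsilon)$. For small $\varepsilon$, the function $r\mapsto r((1-\varepsilon)^m-r)$ increases on $[0,\delta]$. The left side of (10) is therefore at least $(\sigma+\eta/e)\varepsilon-C\varepsilon^2$. The right side is at most $\sigma\varepsilon+C/(\varepsilon\sqrt k)$. These bounds contradict Lemma 3 when $\varepsilon$ is small and $k\ge C\eta^{-2}\varepsilon^{-4}$. The three intervals together prove (b). □

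### A.5 Local minimizers outside the band (Theorem 4)

Work in the OU world, and let $T\phi(x)=\mathbb E[\phi(X')\mid X=x]$. By Mehler's formula, the normalized Hermite polynomials $\mathrm{He}_t$, $t\in\mathbb N_0^d$, form an orthonormal eigenbasis of $T$ with eigenvalues $\lambda_t=\prod_i\rho_i^{t_i}$. In particular, $T$ is compact. Put $w_i=\rho_i$ for $L_{\rm AP}$ and $w_i=1$ for $L_{\rm id}$, and define

$$Q(u)=\sum_iw_i\big(\langle u_i,Tu_i\rangle-\rho_i\|u_i\|^2\big),\qquad u\in L^2(\gamma_d;\mathbb R^d).$$

**Lemma 4.** *Under the assumptions of Theorem 4, let $u\ne0$ satisfy $\mathbb E[\nabla\phi(X)\cdot u(X)]=0$ for every polynomial $\phi$. For $L_{\rm id}$, assume also that $\mathbb E[u(X)X^\top]$ is symmetric. Then $Q(u)<0$.*

*Proof.* We use the block decomposition of Anonymous (2026, Lemmas 7 and 8), and include the short derivation. For $t_i\ge1$ put $c_i^t=\langle u_i,\mathrm{He}_{t-\mathbf e_i}\rangle$. Taking $\phi=\mathrm{He}_t$ and expanding $Q$ in the Hermite basis gives

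$$\sum_i\sqrt{t_i}\,c_i^t=0,\qquad Q(u)=\sum_t\sum_{i:\,t_i\ge1}s_i(t)\,(c_i^t)^2,\qquad s_i(t)=\frac{w_i}{\rho_i}(\lambda_t-\rho_i^2).$$

It suffices to show that every block $t$ with $c^t\ne0$ contributes a negative amount. By the constraint, such a block involves at least two indices. Let $p$ be the one with the smallest correlation. Each other index $i$ in the block has $\lambda_t\le\rho_p\rho_i<\rho_i^2$, and so $s_i<0$. If $s_p\le0$, the block is negative, because the constraint prevents $c_p^t$ from being its only nonzero entry.

Suppose $s_p>0$, which forces $t_p=1$. By the constraint and Cauchy–Schwarz,

$$(c_p^t)^2\le\Big(\sum_{i\ne p}\frac{t_i}{|s_i|}\Big)\Big(\sum_{i\ne p}|s_i|\,(c_i^t)^2\Big).$$

So the block is negative if $\Sigma:=s_p\sum_{i\ne p}t_i/|s_i|<1$. List its other indices with multiplicity as $i_1,\dots,i_m$, and put

$$\beta=1-\varepsilon,\qquad\lambda=\prod_l\rho_{i_l}\le\beta^m,\qquad\theta=\rho_p/\lambda<1,\qquad x_l=\rho_{i_l}/\lambda\ge\beta^{-(m-1)}.$$

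For $L_{\rm AP}$,

$$\Sigma=\sum_{l=1}^m\frac{\rho_p(\lambda-\rho_p)}{\rho_{i_l}^2-\lambda\rho_p}=\sum_{l=1}^m\frac{\theta(1-\theta)}{x_l^2-\theta}.\tag{12}$$

If $m=1$, then $\Sigma=\theta<1$. For $m\ge2$ there are three cases. In each, the required smallness of $\varepsilon$ depends only on $\eta$.

*Case 1: $\rho_p$ is in the upper interval.* Then $\theta\ge(1-(4-\eta)\varepsilon)/\beta^2$. For small $\varepsilon$ this gives $1-\theta\le\xi\varepsilon$, where $\xi=2-\eta/2$. Also $x_l^2\ge1+2(m-1)\varepsilon$. Hence

$$\Sigma\le\frac{m\xi}{\xi+2(m-1)}\le1-\frac\eta8.$$

*Case 2: $\rho_p$ is in the lower interval and every $\rho_{i_l}$ is in the upper one.* We use $m\beta^m\le1/(e\varepsilon)$ in the first form of (12). For small $\varepsilon$,

$$\Sigma\le\frac{(e-\eta)\varepsilon\;m\beta^m}{(1-4\varepsilon)^2-e\varepsilon}\le\frac{1-\eta/e}{1-11\varepsilon}<1.$$

*Case 3: some $\rho_{i_l}$, say $\rho_{i_1}$, is in the lower interval.* Term $l$ of (12) is at most $x_l^{-2}$. This is at most $\beta^{2(m-1)}$ for $l=1$, and at most $(e\varepsilon)^2\beta^{2(m-2)}$ for $l\ge2$. Since $(e\varepsilon)^2<1-\beta^2$ for small $\varepsilon$,

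$$\Sigma<\beta^{2(m-1)}+(m-1)(1-\beta^2)\beta^{2(m-2)}\le1.$$

The last step follows from $1-\beta^{2(m-1)}=(1-\beta^2)\sum_{s=0}^{m-2}\beta^{2s}$.

For $L_{\rm id}$, a block with $m=1$ has $c_p^t=c_{i_1}^t$ by symmetry and $c_p^t=-c_{i_1}^t$ by the constraint, so it vanishes. For $m\ge2$ only Case 1 occurs. Term $l$ of (12) is then multiplied by $\rho_{i_l}/\rho_p\le1/(1-4\varepsilon)$, so again $\Sigma<1$ for small $\varepsilon$. □

A strict second variation need not imply local minimality in infinite dimensions. Here the compactness of $T$ supplies the missing step.

*Proof of Theorem 4.* Suppose that $f_n\in\mathcal G_d$ converges to $\mathrm{id}$ in $L^2$ and that $L(f_n)<L(\mathrm{id})$. For $L_{\rm id}$, replace $f_n$ by its orthogonal transform closest to $\mathrm{id}$. This keeps the loss, does not increase the distance, and makes $\mathbb E[f_n(X)X^\top]$ symmetric.

Put $v_n=f_n-\mathrm{id}\ne0$. Each coordinate of $f_n$ has norm one, so $2\langle x_i,v_{n,i}\rangle=-\|v_{n,i}\|^2$. Therefore

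$$r_i(f_n)=\rho_i+\langle v_{n,i},Tv_{n,i}\rangle-\rho_i\|v_{n,i}\|^2,\qquad L(f_n)-L(\mathrm{id})=-2Q(v_n)+O(\|v_n\|^4).$$

The unit vectors $u_n=v_n/\|v_n\|$ thus satisfy $\liminf Q(u_n)\ge0$. Pass to a subsequence with weak limit $u$. Since $T$ is compact,

$$\sum_iw_i\langle u_i,Tu_i\rangle=\lim_n\sum_iw_i\langle u_{n,i},Tu_{n,i}\rangle\ge\limsup_n\sum_iw_i\rho_i\|u_{n,i}\|^2.$$

The right side is at least $\min_iw_i\rho_i>0$, so $u\ne0$. By weak lower semicontinuity it is also at least $\sum_iw_i\rho_i\|u_i\|^2$, so $Q(u)\ge0$.

For $\phi\in C_c^\infty$, preservation of $\gamma_d$ and Taylor's formula give

$$0=\mathbb E\phi(f_n(X))-\mathbb E\phi(X)=\mathbb E[\nabla\phi(X)\cdot v_n(X)]+O(\|v_n\|^2).$$

Dividing by $\|v_n\|$ and passing to the limit gives $\mathbb E[\nabla\phi\cdot u]=0$. Smooth cutoffs extend this to polynomials. For $L_{\rm id}$, the symmetry of $\mathbb E[u_n(X)X^\top]$ also passes to the limit. Lemma 4 now gives $Q(u)<0$, a contradiction. □
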